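# Coresets for Inference in Dependency Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency network (DN) answers queries by running a Gibbs sampler, so a compressed training set should preserve what this sampler generates. How many data points does that take? For Gaussian DNs over $d$ variables, $O(d)$ weighted points preserve the training loss to constant accuracy, and $d(d+1)/2$ points preserve the model exactly. We show that inference lies strictly in between. Preserving the stationary covariance up to a factor $1\pm\varepsilon$ takes $\Theta(\min\{d^2,\kappa d^{3/2}/\varepsilon\})$ points in the worst case, where $\kappa$ is a condition number that equals one for white data. Smaller coresets can fail completely. On a well-conditioned instance, *every* accurate subspace embedding with $o(d^{3/2})$ points yields a divergent sampler, and leverage score sampling can do so with $\Omega(d^2)$ points. Despite these negative results, we give a construction that does not look at the graph and is within a logarithmic factor of the optimal bound when the residuals are weakly correlated.

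## 1 Introduction

Dependency networks (Heckerman et al., 2000) are among the easiest graphical models to train: each variable is regressed on its parents in a digraph that may contain cycles. The price is that the fitted conditionals need not belong to any joint distribution. The distribution that a DN represents is instead the stationary law of a Gibbs sampler that draws from these conditionals in turn.

Molina, Munteanu and Kersting (2017) introduced coresets for DNs. They proved that every subspace embedding of the data preserves the loss of a Gaussian DN, and obtained coresets of size $O(d\log(d/\varepsilon)/\varepsilon^2)$ by leverage score sampling. The sparsifiers of Batson et al. (2012) reduce this to $O(d/\varepsilon^2)$. Since embeddings also preserve the posterior of each regression (Geppert et al., 2017), Molina et al. argued that Gibbs inference carries over as well. On the complete graph this is true. In this paper we ask what happens on other graphs: how large must a coreset be for the DN trained on it to generate approximately the right distribution?

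We determine the worst-case answer up to an absolute constant. It is
$$\Theta\big(\min\{d^2,\ \kappa\,d^{3/2}/\varepsilon\}\big),$$
where $\kappa$ measures the conditioning of the network trained on the full data. To our knowledge, the best previous guarantee was that of exact coresets, which keep the whole Gram matrix and have order $d^2$ rows (see Maalouf et al., 2019).

Unfortunately, the coresets designed for the loss do not come close. A graph keeps some entries of the error matrix and discards others, which can magnify its spectral norm by a factor of order $\sqrt d$. Cycles then feed this error back. We exhibit white data on which leverage score sampling yields a sampler with no stationary distribution, even with $d^2/200$ rows. We also exhibit a well-conditioned instance on which every $\frac1{20}$-subspace embedding with at most $d^{3/2}/5000$ rows has this defect. Still, knowledge of the graph is not essential. We give a randomized construction that sees only the data and, under a condition on the residuals, loses only a logarithmic factor.

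Bayesian coresets (Huggins et al., 2016) preserve a posterior over parameters, which is a different distribution from the one a DN generates. The latter was studied by Takabatake and Akaho (2021) through information geometry. Masked covariance estimation (Levina and Vershynin, 2012; Chen et al., 2012) and node-wise regression in Gaussian Bayesian networks (Bhattacharyya et al., 2022) have been analyzed for independent (sub-)Gaussian rows, whereas our data are arbitrary. Our upper bound builds on the discrepancy approach to sparsification of Reis and Rothvoss (2020) and Jambulapati et al. (2024). What we add is a reduction from inference to two simultaneous discrepancy constraints, together with the lower bounds.

The paper is organized as follows. We first recall DNs and their samplers, and then prove the upper bound. We continue with the negative results, and finish with the construction that does not use the graph.

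## 2 Dependency Networks and Their Gibbs Samplers

Let $X\in\mathbb R^{n\times d}$ be a data matrix of rank $d$ with rows $x_t$, where the normalization $1/\sqrt n$ is absorbed into $X$. A weighted subset is a vector $w\in\mathbb R^n_{\ge0}$. Its *size* is its number of nonzero entries, and its Gram matrix is $\Sigma_w=X^T\mathrm{diag}(w)X$. We drop the subscript $w$ for the full data, where all weights are one. The data are *white* if $\Sigma=I$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for absolute constants that may change from line to line.

**Definition 1 ($\eta$-subspace embedding).** *The weights $w$ form an $\eta$-subspace embedding if $(1-\eta)\Sigma\preceq\Sigma_w\preceq(1+\eta)\Sigma$.*

Let $\mathcal G$ be a loopless digraph on $[d]$ with parent sets $\mathrm{pa}_i$. Training a Gaussian DN on $w$ means minimizing, for each $i$,
$$\sum_t w_t\Big(x_{ti}-\sum_{j\in\mathrm{pa}_i}b_jx_{tj}\Big)^2 .$$
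We call $w$ *admissible* if $\Sigma_w$ is positive definite on each set $\{i\}\cup\mathrm{pa}_i$. The minimizer is then unique, and we place it in row $i$ of a $d\times d$ matrix $B_w$. The minimum $\sigma_{w,i}^2>0$ is the conditional variance. Let $D_w=\mathrm{diag}(\sigma_{w,i})$, and let $L_w$ and $U_w$ be the strictly lower and upper triangular parts of $B_w$.

The ordered pseudo-Gibbs sampler redraws the variables $1,\dots,d$ in turn. Its state after sweep $s$ satisfies
$$(I-L_w)\,y^{(s)}=U_w\,y^{(s-1)}+D_w\,\xi^{(s)}$$
with independent standard Gaussian vectors $\xi^{(s)}$. Its behavior is governed by the spectral radius of the *sweep matrix* $T_w=(I-L_w)^{-1}U_w$.

If this radius exceeds one, the sampler *diverges*. The accumulated noise grows exponentially along a left eigenvector, and no stationary distribution exists. This does not depend on how the conditional variances are estimated.

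If the radius is below one, the sampler *converges*. Equivalently,
$$A_w(z)=D_w^{-1}(I-L_w-zU_w)$$
is invertible for all complex $|z|\le1$. The stationary chain is then $y^{(s)}=\sum_{p\ge0}F_p\,\xi^{(s-p)}$, where $A_w(z)^{-1}=\sum_pF_pz^p$. By Parseval's identity, the stationary distribution is $\mathcal N(0,\Omega_w)$ with
$$\Omega_w=\frac1{2\pi}\int_0^{2\pi}A_w(e^{\mathrm i\varphi})^{-1}\big(A_w(e^{\mathrm i\varphi})^{-1}\big)^*\,d\varphi. \tag{1}$$

**Definition 2 ($\varepsilon$-inference coreset).** *Suppose that the sampler trained on the full data converges. Admissible weights $w$ form an $\varepsilon$-inference coreset for $(X,\mathcal G)$ if their sampler converges and*
$$(1-\varepsilon)\,\Omega\preceq\Omega_w\preceq(1+\varepsilon)\,\Omega .$$

On the complete graph, the fitted conditionals are those of $\mathcal N(0,\Sigma_w)$. Hence $\Omega_w=\Sigma_w$, and Definitions 1 and 2 coincide.

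On other graphs, nearly collinear parents make the coefficients sensitive, and a nearly unstable sampler amplifies their errors. One number captures both effects. Note that rescaling the columns of $X$ only rescales the coordinates of the chain, so it does not affect Definition 2.

**Definition 3 ($\kappa$-conditioned).** *Let $\kappa\ge1$. The pair $(X,\mathcal G)$ is $\kappa$-conditioned if its sampler converges and, after some rescaling of the columns of $X$,*
$$\Sigma_{\mathrm{pa}_i,\mathrm{pa}_i}\succeq I\ \text{ for all } i,\qquad \|A(z)^{-1}\|\le\kappa\ \text{ for all }|z|\le1 .$$

Every pair with a convergent sampler is $\kappa$-conditioned for some finite $\kappa$. For white data we have $A(z)=I$, so $\kappa=1$ for every graph.

## 3 Core Dependency Networks for Inference

By Carathéodory's theorem for cones, there are weights of size at most $d(d+1)/2$ with $\Sigma_w=\Sigma$, and they can be computed in polynomial time. We call them the *exact coreset*. To do better, we identify the part of the error to which the sampler is sensitive.

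Fix the scaling of Definition 3. Write $X=QM$, where $Q\in\mathbb R^{n\times d}$ has orthonormal columns and rows $q_t^T$, and put
$$\Xi_w=\sum_t(w_t-1)\,q_tq_t^T .$$
Thus $w$ is an $\eta$-subspace embedding exactly when $\|\Xi_w\|\le\eta$.

Let $M_i$ consist of the columns of $M$ indexed by $\mathrm{pa}_i$. Write $M_i=O_iS_i$, where $S_i=(M_i^TM_i)^{1/2}\succeq I$ and $O_i$ has orthonormal columns. The residual of the $i$-th regression on the full data is $\sigma_iQr_i$, for a unit vector $r_i$ with $O_i^Tr_i=0$. Let $R$ be the matrix with columns $r_1,\dots,r_d$.

For a $d\times d$ matrix $Z$, let $\Phi(Z)$ be the $d\times d$ matrix whose row $i$ equals $(S_i^{-1}O_i^TZr_i)^T$ on $\mathrm{pa}_i$ and vanishes elsewhere. Let $\nu(Z)$ be the sum of the spectral norms of the strictly lower and strictly upper triangular parts of $Z$. Then $\Phi$ is linear, $\nu$ is a seminorm, and
$$\|\Phi(Z)\|_F\le\|ZR\|_F,\qquad \nu(Z)\le\sqrt2\,\|Z\|_F. \tag{2}$$

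**Lemma 4.** *Let $(X,\mathcal G)$ be $\kappa$-conditioned, let $0<\varepsilon\le\frac12$, and put $\eta=\|\Xi_w\|$. If*
$$\eta\le\frac\varepsilon4\qquad\text{and}\qquad \nu(\Phi(\Xi_w))+3\sqrt d\,\eta^2\le\frac{\varepsilon}{8\kappa},$$
*then $w$ is an $\varepsilon$-inference coreset.*

**Proof.** The weights are admissible since $\eta<1$. Write $\Xi=\Xi_w$. Changing the full-data coefficients of node $i$ by $\delta$ gives the weighted loss $(\sigma_ir_i-M_i\delta)^T(I+\Xi)(\sigma_ir_i-M_i\delta)$. Its minimizer is
$$\delta_i=\sigma_i\,S_i^{-1}(I+O_i^T\Xi O_i)^{-1}O_i^T\,\Xi\,r_i. \tag{3}$$
Hence every row of $D^{-1}(B_w-B)-\Phi(\Xi)$ has norm at most $\eta^2/(1-\eta)\le2\eta^2$. By (2),
$$\nu\big(D^{-1}(B_w-B)\big)\le\nu(\Phi(\Xi))+3\sqrt d\,\eta^2\le\frac{\varepsilon}{8\kappa}.$$
The embedding property also gives $\sigma_{w,i}^2/\sigma_i^2\in[1-\eta,1+\eta]$.

Let $|z|\le1$ and $J(z)=D^{-1}\big(L_w-L+z(U_w-U)\big)$. Then $\|J(z)A(z)^{-1}\|\le\varepsilon/8$ and $A_w(z)=D_w^{-1}D\,(A(z)-J(z))$. So $A_w(z)$ is invertible, the sampler converges, and
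$$A_w(z)^{-1}=A(z)^{-1}\,W(z),\qquad W(z)=\big(I-J(z)A(z)^{-1}\big)^{-1}D^{-1}D_w .$$
The squared singular values of $W(z)$ lie between
$$\frac{1-\varepsilon/4}{(1+\varepsilon/8)^2}\ge1-\varepsilon\qquad\text{and}\qquad\frac{1+\varepsilon/4}{(1-\varepsilon/8)^2}\le1+\varepsilon .$$
The integrands in (1) therefore satisfy the inequalities of Definition 2, and so do the integrals. ∎

With $N$ rows we can hope for $\eta^2=O(d/N)$, which makes the second-order term $O(d^{3/2}/N)$. We will make the first-order term equally small at the same time. Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. We use three known results.

* **(F1)** For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. If $K\subseteq\mathbb R^m$ is symmetric and convex with $\gamma_m(K)\ge e^{-\alpha m}$, then a randomized polynomial-time algorithm finds $\zeta\in C_\alpha K\cap[-1,1]^m$ with at least $m/2$ coordinates in $\{\pm1\}$ (Reis and Rothvoss, 2023, Theorem 6).
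* **(F2)** If $P_1,\dots,P_m$ are positive semidefinite $d\times d$ matrices with $\sum_tP_t\preceq I$ and $m\ge100d$, then $\gamma_m\{\zeta:\|\sum_t\zeta_tP_t\|\le C\sqrt{d/m}\}\ge e^{-Cm}$ (Jambulapati et al., 2024, Section 4, building on Reis and Rothvoss, 2020).
* **(F3)** Symmetric convex sets satisfy $\gamma_m(K\cap K')\ge\gamma_m(K)\gamma_m(K')$ (Royen, 2014).

A $d\times d$ matrix $\Gamma$ with independent standard Gaussian entries has $\mathbb E\|\Gamma\|\le2\sqrt d$. By Jensen's inequality, the same bound holds for each of its triangular parts. If $Z$ is a centered Gaussian matrix with covariance at most $\theta^2I$ on $\mathbb R^{d^2}$, then $\theta\Gamma$ is distributed as $Z$ plus independent centered noise. Another application of Jensen's inequality gives
$$\mathbb E\,\nu(Z)\le4\theta\sqrt d. \tag{4}$$
The next lemma is a version of known bounds for balancing matrices of bounded Frobenius norm (Weaver, 2004; Dadush et al., 2022).

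**Lemma 5.** *If $a_1,\dots,a_m\in\mathbb R^{d\times d}$ have Frobenius norm at most one, then*
$$\gamma_m\Big\{\zeta:\nu\Big(\sum_t\zeta_ta_t\Big)\le8\sqrt d\Big\}\ge2^{-m/2-1}.$$

**Proof.** Let $\mathcal A\zeta=\sum_t\zeta_ta_t$ and $G=I+\mathcal A^*\mathcal A$. Since $\mathrm{tr}\,G\le2m$, we have $\det G\le2^m$. For $g\sim\mathcal N(0,G^{-1})$, the covariance of $\mathcal Ag$ is $\mathcal AG^{-1}\mathcal A^*\preceq I$. By (4) and Markov's inequality, $g$ lies in the stated set with probability at least $\frac12$. The density of $g$ is at most $(\det G)^{1/2}$ times the standard Gaussian density. ∎

**Theorem 6.** *For $0<\varepsilon\le\frac12$, every $\kappa$-conditioned pair $(X,\mathcal G)$ has an $\varepsilon$-inference coreset of size*
$$O\big(\min\{d^2,\ \kappa\,d^{3/2}/\varepsilon\}\big)$$
*that is also an $\varepsilon$-subspace embedding. It can be found in randomized polynomial time.*

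**Proof.** Let $N=C_0\kappa d^{3/2}/\varepsilon$ for a large constant $C_0$. If $N\ge d^2$, take the exact coreset. Otherwise $\varepsilon\ge1/\sqrt d$. We start with all weights equal to one and repeat the following round while the size $m$ exceeds $N$, maintaining $\|\Xi_w\|\le\frac12$.

Put $a_t=\Phi(q_tq_t^T)$. By (2) we have $\|a_t\|_F\le\|q_t\|\,\|R^Tq_t\|$. The Cauchy–Schwarz inequality and $\|R\|_F^2=d$ give
$$\sum_tw_t\|a_t\|_F\le\big(\mathrm{tr}(I+\Xi_w)\big)^{1/2}\big(\mathrm{tr}\,R^T(I+\Xi_w)R\big)^{1/2}\le2d .$$
So there is a set $\mathcal I$ of $\lceil m/2\rceil$ indices in the support with $w_t\|a_t\|_F\le4d/m$. Consider the following two conditions on $\zeta\in\mathbb R^{\mathcal I}$:
$$\Big\|\sum_{t\in\mathcal I}\zeta_tw_tq_tq_t^T\Big\|\le C\sqrt{\frac dm},\qquad \nu\Big(\sum_{t\in\mathcal I}\zeta_tw_ta_t\Big)\le C\,\frac{d^{3/2}}m. \tag{5}$$
Each defines a symmetric convex set of Gaussian measure $e^{-O(m)}$. For the first this is (F2) applied to $w_tq_tq_t^T/2$, and for the second it is Lemma 5.

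By (F3) and (F1), after enlarging $C$, we find $\zeta\in[-1,1]^{\mathcal I}$ that satisfies (5) and has at least $m/4$ coordinates in $\{\pm1\}$. Replacing $\zeta$ by $-\zeta$ if necessary, at least $m/8$ coordinates equal $-1$. We replace $w_t$ by $(1+\zeta_t)w_t$ for $t\in\mathcal I$.

Each round shrinks the size by a factor of at least $8/7$, and (5) bounds the changes in $\Xi_w$ and $\Phi(\Xi_w)$. Every round starts at a size above $N$. Summing two geometric series, we have after any number of rounds
$$\|\Xi_w\|\le C\sqrt{d/N},\qquad \nu(\Phi(\Xi_w))\le C\,d^{3/2}/N ,$$
with $C$ independent of $C_0$. For large $C_0$, this maintains $\|\Xi_w\|\le\frac12$. At the end, $\eta=\|\Xi_w\|$ satisfies
$$\eta^2\le\frac{C}{C_0}\cdot\frac{\varepsilon}{\kappa\sqrt d}\le\frac C{C_0}\,\varepsilon^2,\qquad \nu(\Phi(\Xi_w))\le\frac C{C_0}\cdot\frac\varepsilon\kappa. \tag{6}$$
For large $C_0$, the hypotheses of Lemma 4 follow. ∎

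Lemma 4 compares the integrands in (1) at every frequency. The coreset therefore preserves the variance of every linear statistic of the stationary trajectory, including Monte Carlo averages over many sweeps.

## 4 Negative Results on Coresets for Inference

Could a better analysis show that ordinary subspace embeddings suffice? We show that it cannot. All three results of this section use one data set. Its errors carry the signs of a Hadamard matrix, which keeps their spectral norm small. The graph then selects the entries with positive sign.

Let $k=2^a\ge4$. There are $k$ *source* variables $j$ and $k$ *target* variables $i$, each family indexed by $\mathbb F_2^a$. Put $H_{ij}=(-1)^{\langle i,j\rangle}$ and $H_j^+=\{i:H_{ij}=1\}$. The $k/2$ sources with first coordinate $1$ are called *active*. Group the targets into *pairs* $\{i,i+e_1\}$. For active $j$, the set $H_j^+$ contains exactly one member of each pair.

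Fix a coloring $\chi$ of the targets with $\ell$ colors that is constant on pairs. Choose $u_0,\dots,u_\ell\in\mathbb R^\ell$ such that the vectors $(1,u_t)/\sqrt{\ell+1}$ form an orthonormal basis of $\mathbb R^{\ell+1}$. The matrix $X^0$ has one row for each source $j$ and each $t\in\{0,\dots,\ell\}$. This row has the entries
$$\frac1{\sqrt{\ell+1}}\ \text{ at source } j,\qquad 0\ \text{ at the other sources},\qquad \frac{H_{ij}\,u_t(\chi(i))}{\sqrt{k(\ell+1)}}\ \text{ at target } i .$$
For weights $w$, define
$$\mu_j=\frac1{\ell+1}\sum_tw_{jt},\qquad \bar u_j=\frac1{\ell+1}\sum_tw_{jt}u_t .$$

**Lemma 7.** *The matrix $X^0$ is white. For any weights, the source block of $\Sigma_w$ is $\mathrm{diag}(\mu_j)$, and the entry for target $i$ and source $j$ is $H_{ij}\bar u_j(\chi(i))/\sqrt k$. If $w$ has size at most $k\ell/8$, then at least $k/4$ active sources satisfy $\|\bar u_j\|\ge\mu_j$.*

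**Proof.** The formulas for $\Sigma_w$ are immediate. Whiteness follows from $\sum_tu_t=0$, $\sum_tu_tu_t^T=(\ell+1)I$ and $HH^T=kI$.

If the size is at most $k\ell/8$, then at most $k/4$ sources keep more than $(\ell+1)/2$ of their rows. For every other source, orthonormality and the Cauchy–Schwarz inequality give
$$\mu_j^2+\|\bar u_j\|^2=\frac{\sum_tw_{jt}^2}{\ell+1}\ge\frac{2\,(\sum_tw_{jt})^2}{(\ell+1)^2}=2\mu_j^2 .\qquad∎$$

We begin with the construction of Molina et al. (2017). It keeps each row independently with probability proportional to its leverage score, and weights it by the inverse of this probability.

**Theorem 8.** *Let $d\ge8$ be a power of two. There are white data and a symmetric digraph with the following property. If $500\,d\ln d\le m\le d^2/200$, then with probability at least $1-50/d$, leverage score sampling with expected size $m$ yields a $\frac19$-subspace embedding whose sampler diverges. Its sweep matrix has spectral radius at least $d^2/(192m)$.*

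**Proof.** Take $k=d/2$, $\ell=1$, $u_0=1$ and $u_1=-1$. Then $X^0$ is a square orthogonal matrix. Replace each row by $k$ copies scaled by $1/\sqrt k$. Join each active source $j$ in both directions to the targets in $H_j^+$, and order the sources first.

All leverage scores are equal, so each row is kept with probability $p=m/(2k^2)\le\frac12$. This is equivalent to giving the rows of $X^0$ independent weights $w_{jt}\sim\mathrm{Bin}(k,p)/(kp)$, where $kp=m/d$. These weights are the eigenvalues of $\Sigma_w$. By the Chernoff bound they all lie in $[\frac89,\frac{10}9]$, except with probability at most $2d\,e^{-m/(243d)}\le2/d$. Assume that this holds.

Let $G_j$ be the principal submatrix of $\Sigma_w$ on $H_j^+$, so that $\|G_j^{-1}-I\|\le\frac18$. By Lemma 7, an active source $j$ has the coefficient vector $\bar u_jG_j^{-1}\mathbf 1/\sqrt k$. Each target in $H_j^+$ has the coefficient $\bar u_j/(\mu_j\sqrt k)$ on $j$.

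The nonzero eigenvalues of $T_w$ are those of the product of these two coefficient matrices. For active $j,j'$, this product has the entry $\bar u_jP_{jj'}\bar u_{j'}/\mu_{j'}$, where
$$P_{jj'}=\frac1k\,\mathbf 1^TG_j^{-1}\mathbf 1_{H_j^+\cap H_{j'}^+}\ge\frac14-\frac18\cdot\frac12=\frac3{16}.$$
Here we used $|H_j^+|=k/2$ and $|H_j^+\cap H_{j'}^+|\ge k/4$. The product has the same eigenvalues as the nonnegative matrix $P\,\mathrm{diag}(\bar u_j^2/\mu_j)$. The spectral radius of the latter is at least its smallest row sum, and hence at least $\frac16\sum_{j\text{ active}}\bar u_j^2$.

Finally, $2kp\,\bar u_j$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables with total variance $v=2kp(1-p)\ge1$. Its fourth moment is at most $3v^2+v\le4v^2$. Thus $\mathbb E\bar u_j^2\ge d/(4m)$ and $\mathrm{Var}(\bar u_j^2)\le3(\mathbb E\bar u_j^2)^2$. There are $d/4$ active sources. By Chebyshev's inequality, $\sum_{j\text{ active}}\bar u_j^2\ge d^2/(32m)$, except with probability at most $48/d$. ∎

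This is sharp up to a logarithm. By (2) we have $\nu(\Phi(\Xi_w))\le\sqrt{2d}\,\eta$, so Lemma 4 applies to every embedding with $\eta\le\varepsilon/(C\kappa\sqrt d)$. Leverage score sampling reaches this accuracy with $O(\kappa^2d^2\log d/\varepsilon^2)$ rows, which is more than the exact coreset needs.

Theorem 8 concerns one algorithm. Below order $d^{3/2}$, no choice of embedding avoids divergence.

**Theorem 9.** *For every $d\ge1536$ there is a $3$-conditioned pair $(X,\mathcal G)$ with $\frac14I\preceq\Sigma\preceq9I$ and the following two properties. The sampler trained on the full data produces $\mathcal N(0,\Sigma)$ after one sweep. The sampler trained on any $\frac1{20}$-subspace embedding of size at most $d^{3/2}/5000$ diverges.*

**Proof.** We route the feedback through a few hub variables. The sweep matrix then has low rank, so a large trace forces a large eigenvalue.

*The instance.* Let $k\ge512$ be the largest power of two with $3k\le d$. Let $\ell$ be the power of two with $\sqrt k/42<\ell\le\sqrt k/21$. Since $k>d/6$, we have $k\ell/8\ge d^{3/2}/5000$.

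Split the targets into halves $I_1,I_2$ that are unions of pairs, and use each color equally often in each half. For $b=1,2$, let $V_b\in\mathbb R^{I_b\times\ell}$ have the normalized indicators of the color classes as its orthonormal columns.

Extend $X^0$ by an identity block on new rows and columns, so that it has $d$ columns. Call $\ell$ of the new variables *hubs* and leave the others isolated. Obtain $X$ from $X^0$ by changing two groups of columns:
$$X_{\rm hub}=X^0_{\rm hub}+X^0_{I_1}V_1,\qquad X_{I_2}=X^0_{I_2}+X_{\rm hub}V_2^T .$$
The graph has four groups of edges:

1. from each active source $j$ to $H_j^+\cap I_1$;
2. from all of $I_1$ to all hubs;
3. from all hubs to all of $I_2$;
4. from $H_j^+\cap I_2$ to each active source $j$.

The order is sources, $I_1$, hubs, $I_2$. Let $B_1,\dots,B_4$ be the coefficient blocks of the four groups.

On the full data these blocks are $0,\ V_1^T,\ V_2,\ 0$, and the residuals are the orthonormal columns of $X^0$. Hence $D=I$, $U=0$, $\|L\|=1$, $L^3=0$ and $\Omega=\Sigma=(I-L)^{-1}(I-L)^{-T}$. We have $\|(I-L)^{-1}\|\le3$ and $\|I-L\|\le2$. The Gram matrices of the four layers are $I$, $I$, $2I$ and $I+2V_2V_2^T$. This proves all claims about the full data.

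*The middle blocks.* Now train on a $\frac1{20}$-subspace embedding $w$. The hubs share one parent set and have orthonormal residuals, and so do the variables in $I_2$. Applying (3) to each group gives $\|B_2-V_1^T\|\le\frac1{19}$ and $\|B_3-V_2\|\le\frac1{19}$. Therefore
$$\|B_3B_2-V_2V_1^T\|\le(20/19)^2-1=39/361. \tag{7}$$

*The outer blocks.* For active $j$, let $\alpha_j\in\mathbb R^{I_1}$ and $\beta_j\in\mathbb R^{I_2}$ have the entries $\bar u_j(\chi(i))/\sqrt k$ for $i\in H_j^+$, and zero elsewhere. Since $H_j^+$ contains half of each color class in each half,
$$\|\alpha_j\|^2=\|\beta_j\|^2=\frac{\|\bar u_j\|^2}{4\ell},\qquad V_2V_1^T\alpha_j=\tfrac12\beta_j\ \text{ on } H_j^+\cap I_2. \tag{8}$$
By Lemma 7, column $j$ of $B_1$ is $\alpha_j/\mu_j$.

The weighted inner product of source $j$ with each hub is zero. Indeed, $X^0_{\rm hub}$ is supported on other rows, and the contribution of $X^0_{I_1}V_1$ cancels within each pair. The inner products of source $j$ with $I_2$ are thus still given by Lemma 7. So row $j$ of $B_4$ is $(G_j^{-1}\beta_j)^T$, where $G_j$ is the principal submatrix of $\Sigma_w$ on $H_j^+\cap I_2$ and $\beta_j$ is restricted to this set. Moreover $0.95\,I\preceq G_j\preceq3.15\,I$.

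*The trace.* The nonzero eigenvalues of $T_w$ are those of $B_4B_3B_2B_1$, which has rank at most $\ell$. Its diagonal entries at inactive sources vanish. By (7) and (8), its diagonal entry at an active source $j$ is at least
$$\frac{\|\beta_j\|^2}{\mu_j}\Big(\frac1{2\cdot3.15}-\frac{39}{361\cdot0.95}\Big)\ge0.045\,\frac{\|\bar u_j\|^2}{4\ell\mu_j}.$$
If $w$ has size at most $k\ell/8$, then Lemma 7 and $\mu_j\ge0.95$ show that the trace is at least
$$\frac k4\cdot\frac{0.045\cdot0.95}{4\ell}\ge\frac k{400\,\ell}.$$
There are at most $\ell$ nonzero eigenvalues. One of them therefore has modulus at least $k/(400\ell^2)\ge441/400$. ∎

The zero coefficients in this instance are not essential. Replacing $X$ by $X(I+E)$ for small $E$ leaves the set of subspace embeddings unchanged. The spectral radius depends continuously on $E$, uniformly over $\|\Xi_w\|\le\frac1{20}$. Both the convergence on the full data and the divergence on every small embedding therefore persist.

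Our last negative result allows arbitrary weights and matches Theorem 6 in all three parameters. It already holds for Bayesian networks.

**Theorem 10.** *Let $d\ge96$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$. There is a $\kappa$-conditioned pair $(X,\mathcal G)$ with $\mathcal G$ acyclic for which every $\varepsilon$-inference coreset has size $\Omega(\min\{d^2,\kappa d^{3/2}/\varepsilon\})$. For $\kappa=1$, the data are white.*

**Proof.** Let $k\ge32$ be the largest power of two with $3k\le d$. Put $\tau=\max\{1,\kappa/\sqrt2\}$ and $\lambda=\sqrt{\tau^2-1}$. Let $\ell\ge1$ be the largest power of two with
$$\ell\le\min\{k/2,\ \tau\sqrt k/(9\varepsilon)\}.$$
Use $\ell$ color classes of equal size, and let $V\in\mathbb R^{k\times\ell}$ contain their normalized indicators.

Give each source $j$ a new *twin* variable, which vanishes on the rows of $X^0$. For each $j$, add one row with entry $\lambda$ at $j$, entry $1$ at its twin, and zeros elsewhere. Pad to $d$ variables with an identity block of isolated variables. Each active source $j$ and its twin point to the targets in $H_j^+$. The targets come last in the order.

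On the full data $B=0$. The matrix $\Omega$ is diagonal, with entry $\tau^2$ at the sources and $1$ elsewhere. If $\tau=1$, the data are white. Otherwise, multiply the source columns by $\sqrt2$ and the twin columns by $\sqrt2\,\tau$. The Gram matrix of a source and its twin then has smallest eigenvalue $2\tau(\tau-\lambda)=2\tau/(\tau+\lambda)\ge1$, and $\|A(z)^{-1}\|=\sqrt2\,\tau=\kappa$. So the pair is $\kappa$-conditioned. We continue with the original scaling.

Let $w$ be an $\varepsilon$-inference coreset, and let $B'$ be the block of $B_w$ from sources to targets. Admissibility implies $\mu_j>0$ for all active $j$. Subtracting $\lambda$ times the twin column from each source column does not change the coefficients of the sources. It also makes the supports of all parent columns disjoint. Hence, for active $j$,
$$B'_{ij}=\frac{\bar u_j(\chi(i))}{\mu_j\sqrt k}\qquad(i\in H_j^+),$$
and column $j$ of $V^TB'$ equals $\bar u_j/(2\mu_j\sqrt\ell)$.

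Sources and twins have no parents, so the sampler draws them independently. The target–source block of $\Omega_w$ is therefore $B'\,\mathrm{diag}(\sigma_{w,j}^2)$. The inequality $\|\Omega^{-1/2}\Omega_w\Omega^{-1/2}-I\|\le\varepsilon$ gives $\sigma_{w,j}^2\ge\tau^2/2$ and $\|B'\,\mathrm{diag}(\sigma_{w,j}^2)\|\le\varepsilon\tau$. Thus $\|B'\|\le2\varepsilon/\tau$.

If $w$ had size at most $k\ell/8$, Lemma 7 would give
$$\frac k{16\,\ell}\le\|V^TB'\|_F^2\le\ell\,\|B'\|^2\le\frac{4\ell\varepsilon^2}{\tau^2}.$$
This means $\ell\ge\tau\sqrt k/(8\varepsilon)$, contrary to the choice of $\ell$. The size therefore exceeds $k\ell/8$, which has the claimed order. ∎

Together, Theorems 6 and 10 answer our question.

**Corollary 11.** *For $d\ge96$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$, the smallest size of an $\varepsilon$-inference coreset, in the worst case over $\kappa$-conditioned pairs on $d$ variables, is $\Theta(\min\{d^2,\kappa d^{3/2}/\varepsilon\})$.*

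## 5 Why Coresets Built Without the Graph Can Still Work

The construction of Theorem 6 uses the residuals of the full model. A useful feature of subspace embeddings is that one can compress first and specify the network later. We now recover this feature by making the error $\Xi_w$ subgaussian, so that it is unlikely to align with any fixed graph.

The bound depends on $\theta=\|R\|$. Its square is the largest eigenvalue of the correlation matrix of the $d$ residual columns. We have $\theta=1$ for white data on any graph, and also for the instance of Theorem 9.

We use repeated halving, a standard route from discrepancy to coresets (see Karnin and Liberty, 2019). The device of appending coordinate vectors is taken from Harshaw et al. (2024). We need two further results.

* **(F4)** Given vectors $b_p$ of norm at most one, the Gram–Schmidt walk finds in polynomial time random signs $\zeta_p$ such that $Y=\sum_p\zeta_pb_p$ satisfies $\mathbb Ee^{\langle h,Y\rangle}\le e^{20\|h\|^2}$ for all $h$ (Bansal et al., 2018, Theorem 1.3). By Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), every seminorm $f$ then satisfies $\mathbb Ef(Y)\le C\,\mathbb Ef(g)$, where $g$ is standard Gaussian.
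* **(F5)** For symmetric $d\times d$ matrices $E_p$ and independent standard Gaussians $g_p$, we have $\mathbb E\|\sum_pg_pE_p\|\le\big(2\ln(2d)\,\|\sum_pE_p^2\|\big)^{1/2}$ (Tropp, 2015, Theorem 4.1.1).

**Theorem 12.** *There is a randomized polynomial-time algorithm that, given only $X$ and $N$, returns weights of size at most $N$ with the following property. Fix any $\mathcal G$ such that $(X,\mathcal G)$ is $\kappa$-conditioned, and any $0<\varepsilon\le\frac12$. If*
$$N\ge C_0\,\kappa\,(\theta+\ln 2d)\,d^{3/2}/\varepsilon$$
*for a sufficiently large absolute constant $C_0$, then the output is an $\varepsilon$-inference coreset for $(X,\mathcal G)$ with probability at least $9/10$.*

**Proof.** If $N\ge d^2$, return the exact coreset. Otherwise the hypothesis implies $\varepsilon\ge1/\sqrt d$.

We maintain a multiset of $m$ rows, in which each copy of row $t$ has weight $d/(m\|q_t\|^2)$. Represent this copy by the unit vector $v=q_t/\|q_t\|$. The error matrix is then
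$$\Xi_m=\frac dm\sum_vvv^T-I .$$
Start with $m_0=2^hN\in[N^2,2N^2)$ independent draws, choosing row $t$ with probability $\|q_t\|^2/d$. Then $\mathbb E\|\Xi_{m_0}\|_F^2\le d^2/m_0\le d^2/N^2$.

While $m>N$, split the multiset into pairs $(v_p,v_p')$ and put $E_p=v_pv_p^T-v_p'v_p'^T$. Apply (F4) to the vectors $(e_p,E_p)/2\in\mathbb R^{m/2}\times\mathbb R^{d^2}$, which have norm at most one. Keep $v_p$ if $\zeta_p=1$, and $v_p'$ otherwise. Then
$$\Xi_{m/2}=\Xi_m+\frac dm\sum_p\zeta_pE_p .$$

We bound this increment in two ways, conditionally on the previous rounds. By (2), $\Phi$ has norm at most $\theta$ as a map on $\mathbb R^{d^2}$. Applying (F4) to the matrix coordinates, and then (4), gives
$$\mathbb E\,\nu\big(\Phi(\Xi_{m/2}-\Xi_m)\big)\le C\,\frac dm\,\mathbb E\,\nu(\Phi(\Gamma))\le C\theta\,\frac{d^{3/2}}m .$$
Next, $E_p^2\preceq2(v_pv_p^T+v_p'v_p'^T)$, so $\sum_pE_p^2\preceq\frac{2m}d(I+\Xi_m)$. Applying (F4) to the first $m/2$ coordinates, and then (F5), gives
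$$\mathbb E\big(1+\|\Xi_{m/2}\|\big)\le\Big(1+C\sqrt{d\ln(2d)/m}\Big)\big(1+\|\Xi_m\|\big).$$

We sum the first bound and multiply the second over $m=2N,4N,\dots,m_0$. Including the initial error and using $N\ge d\ln 2d$, we obtain
$$\mathbb E\,\nu(\Phi(\Xi_N))\le C\theta\,\frac{d^{3/2}}N,\qquad \mathbb E\|\Xi_N\|\le C\sqrt{\frac{d\ln 2d}N}.$$
By Markov's inequality, with probability at least $9/10$ both quantities are at most $20$ times these bounds. Then (6) holds, and Lemma 4 applies. ∎

By Theorem 10, this is optimal on white data up to the logarithm. The algorithm does not use the order of the sweep either. The graph must, however, be chosen independently of the algorithm's random choices.

## 6 Conclusions

We asked how many data points a Gaussian dependency network needs in order to generate the distribution it would have learned from the full data. The worst-case answer is $\Theta(\min\{d^2,\kappa d^{3/2}/\varepsilon\})$. For constant accuracy and conditioning, preserving the loss thus takes order $d$ rows and preserving inference takes order $d^{3/2}$. Leverage score sampling can need order $d^2$ rows merely to obtain a convergent sampler.

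Our results concern the size of coresets. The constructions run in polynomial time but are not faster than forming the Gram matrix, and we have not evaluated them empirically. Several questions remain open. We do not know whether the factor $\theta+\ln 2d$ in Theorem 12 is necessary, or how the optimal size depends on an individual graph. It would also be useful to treat structures learned from the coreset itself, and the random-scan sampler, whose stationary law need not be Gaussian.
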